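\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Short proofs of Pisier and Riesz type inequalities]{Short proofs of two Pisier and Riesz type inequalities on the discrete cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of the two principal results of Ivanisvili and Volberg on dimension free estimates for vector valued functions on the Hamming cube. The first is a Pisier type inequality in $L^p(X)$, $1\le p<\infty$, for $\Delta^{-a}$, where $X$ has co-type $q<\infty$ and $a>1-1/\max(p,q)$, together with the necessity of finite co-type when $0<a\le1$. Neither implication quotes a theorem of Maurey and Pisier. The second is the Riesz estimate from below in $L^p(L^q)$, $2\le q\le p<\infty$. We prove it without quantum random variables or interpolation, and with a constant of order $p$. The quantum proof gives $p^{3/2}$ for scalar functions.
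\end{abstract}

\subjclass[2010]{46B09; 46B07; 60E15}
\keywords{Hamming cube; Pisier's inequality; co-type; Riesz transform}

\maketitle

\tableofcontents

\section{Introduction}

Let $\Om_n=\{-1,1\}^n$ carry the uniform measure, and let $X$ be a Banach space. Every $f:\Om_n\to X$ is a combination of the monomials $\eps^S=\prod_{i\in S}\eps_i$. Write $\eps^{(i)}$ for the point $\eps$ with its $i$-th sign reversed, and put
$$
D_if(\eps)=\frac{f(\eps)-f(\eps^{(i)})}{2},\qquad \Delta=\sum_{i=1}^nD_i .
$$
With this choice of sign $\Delta$ is nonnegative. The operator $\Delta^{-a}D_i$ multiplies $\eps^S$ by $|S|^{-a}$ if $i\in S$, and by $0$ otherwise.

Below, $\delta_i$ are uniform random signs, independent of each other and of everything else. The symbol $\|\cdot\|_{L^p(X)}$ includes the average over $\delta$ whenever $\delta$ is present. The space $X$ has co-type $q\in[2,\infty)$ with constant $C_q$ if
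\begin{equation}\label{cotype}
\Big(\sum_j\|x_j\|^q\Big)^{1/q}\le C_q\,\bE\Big\|\sum_j\delta_jx_j\Big\|
\end{equation}
for all finite sequences in $X$. By the Kahane--Khintchine inequality, any other moment on the right defines the same class of spaces.

Our purpose is to simplify the paper \cite{IV} of Ivanisvili and Volberg. Its main theorem characterizes finite co-type by an inequality for the operators $\Delta^{-a}D_i$. A second theorem, obtained there by an unrelated method, treats $a=1/2$ in $L^p(L^q)$ for $2\le q\le p<\infty$. We prove both. They are stated in Section \ref{statements}.

\section{A formula with three-valued variables}\label{formula}

For $0<\theta<1$ let $z_1,\dots,z_n$ be independent, with
$$
\bP\{z_i=1\}=\bP\{z_i=-1\}=\theta/2,\qquad \bP\{z_i=0\}=1-\theta .
$$
Let $\xi\in\Om_n$ be obtained from $z$ by replacing each $0$ with $1$. For $a>0$ define a measure on $(0,1)$ by
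$$
d\mu_a(\theta)=\frac1{\Gamma(a)}\Big(\log\frac1{1-\theta}\Big)^{a-1}\frac{d\theta}{\theta}.
$$
Its density is integrable near $1$ and comparable to $\theta^{a-2}$ near $0$.

\begin{lem}
For every $a>0$ and $f:\Om_n\to X$,
\begin{equation}\label{rep}
\Delta^{-a}D_if(\eps)=\int_0^1\bE_z\big[z_if(\eps\xi)\big]\,d\mu_a(\theta).
\end{equation}
\end{lem}

\begin{proof}
It is enough to take $f=\eps^S$. We have $\bE z_i=0$, $\bE z_i\xi_i=\theta$ and $\bE\xi_j=1-\theta$. So $\bE[z_i\xi^S]$ equals $\theta(1-\theta)^{|S|-1}$ if $i\in S$, and $0$ otherwise. The substitution $1-\theta=e^{-t}$ gives $\int_0^1\theta(1-\theta)^{|S|-1}d\mu_a=|S|^{-a}$.
\end{proof}

\begin{rem}
This is a variant of the formula of Ivanisvili, van Handel and Volberg \cite{IVHV}. The difference is that $z_i$ is symmetric from the start. Averaging over a random set of coordinates, here the support of $z$, also underlies the work of Hyt\"onen and Naor \cite{HN} and Areshidze's recent proof \cite{A} that Rademacher type implies Enflo type.
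\end{rem}

\section{Two $X$-valued estimates}\label{statements}

The first inequality is
\begin{equation}\label{main}
\Big\|\sum_{i=1}^n\Delta^{-a}D_if_i\Big\|_{L^p(X)}\le C\,\Big\|\sum_{i=1}^n\delta_if_i\Big\|_{L^p(X)} .
\end{equation}
We say that it holds if one constant $C$ serves all $n$ and all $f_1,\dots,f_n:\Om_n\to X$. For $a=1$ and $f_i=D_if$ it is the dimension free form of Pisier's inequality \cite{P}.

\begin{thm}[{\cite[Theorems 4.1, 4.4 and 5.1]{IV}}]\label{A}
Let $1\le p<\infty$.

\textup{(a)} If $X$ has co-type $q<\infty$, then \eqref{main} holds for every $a>1-\frac1{\max(p,q)}$, with $C=c(a,p,q)\,C_q$.

\textup{(b)} If \eqref{main} holds for some $a\in(0,1]$, then $X$ has finite co-type.
\end{thm}

In particular, if \eqref{main} holds for $a=1$, then $X$ has some co-type $q<\infty$, and \eqref{main} holds in the whole range given in (a). As in the proof in \cite{IV}, the converse does not specify $q$. It cannot, since that range does not depend on $q$ when $q\le p$.

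\begin{thm}[{\cite[Theorem 6.1]{IV}, with a better constant}]\label{B}
Let $2\le q\le p<\infty$ and let $X$ be a real $L^q$ space. For all $f_1,\dots,f_n:\Om_n\to X$,
\begin{align*}
\Big\|\sum_{i}\Delta^{-1/2}D_if_i\Big\|_{L^p(X)}
&\le 12p\,\Big\|\Big(\sum_i|D_if_i|^2\Big)^{1/2}\Big\|_{L^p(X)}\\
&\le 12p\,\Big\|\sum_i\delta_iD_if_i\Big\|_{L^p(X)} .
\end{align*}
\end{thm}

If all $f_i$ equal $f$, the left side is $\|\Delta^{1/2}f\|_{L^p(X)}$. For complex $L^q$ one separates real and imaginary parts, which doubles the constant. For $X=\bR$ the theorem gives the constant of order $p$ asked for in \cite[Section 8.1]{IV}.

\subsection{Comparison with earlier proofs}

In \cite{IV}, which follows \cite{IVHV}, Theorem \ref{A}(a) comes from a formula with biased signs, a symmetrization, and the Maurey--Pisier comparison theorem for random sums. We keep the outline of that argument. With \eqref{rep}, however, there is nothing to symmetrize, and one application of the definition \eqref{cotype} replaces the comparison theorem.

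The earlier proof of Theorem \ref{A}(b) needs two outside results. One is Talagrand's counterexample in $\ell^\infty$ \cite{T}. The other is the theorem of \cite{MP} that a space without finite co-type contains the spaces $\ell^\infty_N$ uniformly. We derive \eqref{cotype} directly from \eqref{main}. Our test functions satisfy $\sum_i|g_i|\le1$, so the right side of \eqref{main} requires no estimate beyond convexity.

The proof of Theorem \ref{B} in \cite{IV} follows Lust-Piquard \cite{LP}, \cite{ELP}. It uses a matrix model, transference of the Hilbert transform in Schatten classes, the non-commutative Khintchine inequality, and interpolation between $q=2$ and $q=p$. We use none of these. The only theorems we quote are textbook facts on Markov processes and Doob's inequality. Domelevo, Ivanisvili, Petermichl and Volberg \cite{DIPV} have found a commutative proof, by a Bellman function, of the scalar Riesz estimate \emph{from above} for $p\ge2$. Their bilinear estimate allows discrete derivatives only on the function in $L^p$. Theorem \ref{B} puts them on the function in $L^{p'}$, and this is the difficulty addressed in Section \ref{riesz}.

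\subsection{Plan}
Sections \ref{suff} and \ref{nec} prove the two parts of Theorem \ref{A}. Section \ref{riesz} proves Theorem \ref{B} and is independent of them.

\section{Finite co-type is sufficient, $a>1-\frac1{\max(p,q)}$}\label{suff}

\begin{proof}[Proof of Theorem \ref{A}\textup{(a)}]
For fixed $z$ the point $\eps\xi$ is uniform on $\Om_n$. So \eqref{rep} and the inequalities of Minkowski and Jensen give
\begin{equation}\label{mink}
\Big\|\sum_i\Delta^{-a}D_if_i\Big\|_{L^p(X)}\le\int_0^1\Big(\bE_\eps\bE_z\Big\|\sum_iz_if_i(\eps)\Big\|^p\Big)^{1/p}d\mu_a(\theta).
\end{equation}
Fix $\theta$ and $\eps$. Put $x_i=f_i(\eps)$, $m=\max(p,q)$ and $k=\lfloor1/\theta\rfloor\ge1/(2\theta)$. Color the indices $i$ independently, using each of the colors $1,\dots,k$ with probability $\theta$ and the color $0$ with probability $1-k\theta$. Let $y_j$ be the sum of $\delta_ix_i$ over the indices of color $j$. Since $m\ge p$ and $m\ge q$, \eqref{cotype} gives, with new signs $\delta_j'$,
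$$
\Big(\frac1k\sum_{j=1}^k\|y_j\|^p\Big)^{1/p}\le k^{-1/m}\Big(\sum_{j=0}^k\|y_j\|^q\Big)^{1/q}
\le C_q(2\theta)^{1/m}\Big(\bE_{\delta'}\Big\|\sum_{j=0}^k\delta_j'y_j\Big\|^p\Big)^{1/p}.
$$
Each of $y_1,\dots,y_k$ is distributed as $\sum_iz_ix_i$, while $\sum_j\delta'_jy_j$ is distributed as $\sum_i\delta_ix_i$. Taking $p$-th powers and expectations, we get
$$
\bE_z\Big\|\sum_iz_ix_i\Big\|^p\le C_q^p(2\theta)^{p/m}\,\bE_\delta\Big\|\sum_i\delta_ix_i\Big\|^p .
$$
Hence \eqref{mink} yields \eqref{main} with $C=C_q\int_0^1(2\theta)^{1/m}d\mu_a(\theta)$. The integral is finite because $\frac1m+a-2>-1$.
\end{proof}

\begin{rem}
Cutting a random sum into equidistributed pieces is a classical device. It is the first step in the proof of the Maurey--Pisier comparison theorem; see \cite[Proposition 9.14]{LT}. For the variables $z_i$ this step is all that is needed.
\end{rem}

\section{Finite co-type is necessary}\label{nec}

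\begin{proof}[Proof of Theorem \ref{A}\textup{(b)}]
Define scalar functions on $\Om_n$ by
$$
g_i(\eta)=\begin{cases}1/\#\{j:\eta_j=-1\},&\eta_i=-1,\\ 0,&\eta_i=1,\end{cases}
\qquad h=\sum_i\Delta^{-a}D_ig_i .
$$
Then $\sum_i|g_i|\le1$. Also $\sum_iz_ig_i(\xi)=-1$, unless $\xi=\one:=(1,\dots,1)$, in which case the sum is $0$. By \eqref{rep},
$$
|h(\one)|=\int_0^1\big(1-(1-\theta/2)^n\big)\,d\mu_a(\theta).
$$
Since $a\le1$, the measure $\mu_a$ is infinite, and so $|h(\one)|\to\infty$ by monotone convergence. Fix $n$ with $|h(\one)|\ge2C$, and let $N=2^n$.

Take any $N$ vectors $x_\eta\in X$, indexed by $\eta\in\Om_n$, and independent random signs $\gamma_\eta$. Apply \eqref{main} to $f_i(\eps)=\sum_\eta\gamma_\eta g_i(\eps\eta)x_\eta$, and average its $p$-th power over $\gamma$. Our operators commute with translations, so
$$
\bE_{\eps,\gamma}\Big\|\sum_\eta\gamma_\eta h(\eps\eta)x_\eta\Big\|^p
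\le C^p\,\bE_{\eps,\delta,\gamma}\Big\|\sum_\eta\gamma_\eta\Big(\sum_i\delta_ig_i(\eps\eta)\Big)x_\eta\Big\|^p .
$$
The quantity $\bE_\gamma\|\sum\gamma_\eta c_\eta x_\eta\|^p$ is even and convex in each real $c_\eta$, hence nondecreasing in $|c_\eta|$. We may therefore keep only the term $\eta=\eps$ on the left, and replace the inner sums on the right by $1$. This proves the case $k=1$ of
\begin{equation}\label{iter}
\frac1{N^k}\sum_{j=1}^{N^k}\|x_j\|^p\le2^{-kp}\,\bE\Big\|\sum_{j=1}^{N^k}\delta_jx_j\Big\|^p,\qquad x_j\in X,\quad k\ge0 .
\end{equation}
To pass from $k-1$ to $k$, split $\sum\delta_jx_j$ into $N$ blocks of length $N^{k-1}$. Apply the case $k=1$ to the $N$ block sums, average over $\delta$, and use the induction hypothesis in each block.

Now take any finite sequence in $X$, arrange it by decreasing norm, and extend it by zeros. Put $E=(\bE\|\sum_j\delta_jx_j\|^p)^{1/p}$. Applying \eqref{iter} to the first $N^k$ terms gives $\|x_{N^k}\|\le2^{-k}E$. Therefore
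$$
\sum_j\|x_j\|^{n+1}\le\sum_{k\ge0}N^{k+1}2^{-k(n+1)}E^{n+1}=2N E^{n+1},
$$
and $X$ has co-type $n+1$.
\end{proof}

\begin{rem}
Building a vector valued example from the translates of a scalar one is Talagrand's idea \cite{T}, and the $g_i$ resemble a one-sided gradient of his logarithmic function. The example becomes easier here because \eqref{main} does not require $(g_i)$ to be a gradient. The iteration is the usual submultiplicativity argument, as in \cite{MP}.
\end{rem}

\section{Without quantum random variables, $a=1/2$, $X=L^q$}\label{riesz}

In this section $r=p'$ and $s=q'$ are the conjugate exponents, so $1<r\le s\le2$. We write $|\cdot|_s$ for the $\ell^s$ norm and $|\cdot|$ for the Euclidean norm.

We argue by duality. The full gradient of the test function is too large in $L^r$ for $r<2$, as Lamberton's example \cite{LP} shows. But half of it is enough. If two real functions $\varphi,\psi$ are odd in $\eps_i$, then the change of variable $\eps\mapsto\eps^{(i)}$ gives $\bE[\varphi\psi_-]=-\bE[\varphi\psi_+]$, that is,
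\begin{equation}\label{half}
\bE[\varphi\psi]=2\,\bE[\varphi\psi_+].
\end{equation}
So we only need the one-sided gradient $|\nabla_+v|^2=\sum_i(D_iv)_+^2$. For positive $v$ it is controlled by convexity.

\begin{rem}
One-sided gradients on the cube go back to \cite{T}. For square functions of jump processes, the device \eqref{half} is used by Ba\~nuelos, Bogdan and Luks \cite{BBL}; see also Dungey \cite{D}. Estimating a square function for $r\le2$ through the $r$-th power of the extension and a maximal function is Stein's method \cite{S}. The process below is the cube analogue of that of Gundy and Varopoulos \cite{GV}. The standard identity \eqref{dual} is also the starting point of \cite{DIPV}.
\end{rem}

\subsection{Convexity}

\begin{lem}\label{conv}
Let $\Phi(x)=|x|_s^r$. For $x,y\in(0,\infty)^R$,
$$
\Phi(y)-\Phi(x)-\nabla\Phi(x)\cdot(y-x)\ge\frac{r(r-1)}2\,|x|_s^{r-s}\sum_{j=1}^Rx_j^{s-2}(x_j-y_j)_+^2 .
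$$
\end{lem}

\begin{proof}
By homogeneity assume $\sum x_j^s=1$, and put $b_j=y_j/x_j$. Since $r\le s$, Jensen's inequality gives $\Phi(y)=(\sum x_j^sb_j^s)^{r/s}\ge\sum x_j^sb_j^r$. So the left side is at least
$$
\sum_jx_j^s\big(b_j^r-1-r(b_j-1)\big).
$$
The function $b^r$ is convex, and its second derivative is at least $r(r-1)$ on $(0,1]$. Hence $b^r-1-r(b-1)\ge\frac{r(r-1)}2(1-b)_+^2$.
\end{proof}

For a function $\varphi$ on $\Om_n$ put $\tilde\varphi(\eps,t)=e^{-t\sqrt\Delta}\varphi(\eps)$, $t\ge0$. This extension is annihilated by
$$
L=\partial_t^2-\Delta .
$$
Let $v$ be a vector function with $Lv=0$, and write $v^{(i)}(\eps,t)=v(\eps^{(i)},t)$. Then $\partial_t^2v=-\frac12\sum_i(v^{(i)}-v)$. So for smooth $\Psi$ the chain rule gives
\begin{equation}\label{chain}
L\Psi(v)=\langle\Psi''(v)\partial_tv,\partial_tv\rangle+\frac12\sum_i\Big[\Psi(v^{(i)})-\Psi(v)-\nabla\Psi(v)\cdot(v^{(i)}-v)\Big].
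\end{equation}
All terms on the right are nonnegative when $\Psi$ is convex.

\subsection{Green's formula with a weight}

Fix $T>0$. Let $W_\sigma$ be the random walk on $\Om_n$ with generator $-\Delta$ and uniform starting point. Let $Y_\sigma$ be an independent Brownian motion with generator $\partial_t^2$, started at $T$, and let $\tau$ be the first time it hits $0$. Put $Z_\sigma=(W_{\sigma\wedge\tau},Y_{\sigma\wedge\tau})$. For a function $\omega\ge0$ on $\Om_n\times[0,\infty)$ write $\omega^*=\sup_\sigma\omega(Z_\sigma)$. Call a function on $\Om_n\times[0,\infty)$ \emph{regular} if it and its first two $t$-derivatives are continuous and bounded. We use three standard facts.

\smallskip
(i) \emph{Dynkin's formula.} For regular $h$, the process $h(Z_\sigma)-\int_0^{\sigma\wedge\tau}Lh(Z_\rho)\,d\rho$ is a martingale, for any starting point. In particular $\tilde\varphi(Z_\sigma)$ is a bounded martingale with final value $\varphi(W_\tau)$, and $\tilde\varphi(\eps,t)$ is the integral of $\varphi$ against a probability measure depending on $(\eps,t)$.

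\smallskip
(ii) \emph{Occupation formula.} The walk is stationary and independent of $Y$, and $\min(t,T)$ is the Green function of the half-line. Hence $W_\tau$ is uniform, and for $\psi\ge0$
$$
\bE\int_0^\tau\psi(Z_\sigma)\,d\sigma=\int_0^\infty\min(t,T)\,\bE_\eps\psi(\eps,t)\,dt .
$$

(iii) \emph{Doob's inequality.} For $\varphi\ge0$ we have $\bE(\tilde\varphi^*)^r\le p^r\,\bE_\eps\varphi^r$, since $r'=p$.

\begin{lem}\label{green}
Let $h\ge0$ be regular with $Lh\ge0$, and let $\omega\ge0$ be continuous. Then
$$
\int_0^\infty\min(t,T)\,\bE_\eps[\omega\,Lh]\,dt\le\bE\big[\omega^*\,h(W_\tau,0)\big].
$$
\end{lem}

\begin{proof}
For $\lambda>0$ let $\sigma_\lambda=\tau\wedge\inf\{\sigma:\omega(Z_\sigma)>\lambda\}$. Optional stopping applies in (i), because $h$ is bounded, $Lh\ge0$ and $\tau<\infty$ almost surely. It gives
\begin{align*}
\bE\int_0^\tau1_{\{\omega(Z_\sigma)>\lambda\}}Lh(Z_\sigma)\,d\sigma
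&\le\bE\int_{\sigma_\lambda}^\tau Lh(Z_\sigma)\,d\sigma\\
&=\bE\big[h(Z_\tau)-h(Z_{\sigma_\lambda})\big]\le\bE\big[1_{\{\omega^*>\lambda\}}h(Z_\tau)\big].
\end{align*}
Integrate in $\lambda$ and use (ii).
\end{proof}

We also need the easy range $r\le s$ of the vector valued Doob inequality. It is well known, and we include its proof.

\begin{lem}\label{doob}
Let $g:\Om_n\to(0,\infty)^R$ and $M=\big(\sum_j(\tilde g_j^*)^s\big)^{1/s}$. Then $\bE M^r\le p^r\,\bE_\eps|g|_s^r$.
\end{lem}

\begin{proof}
Put $\alpha=r/s$ and $G=|g|_s$, and define $h_j$ by $g_j=h_j^\alpha G^{1-\alpha}$. Then $\sum_jh_j^r=G^r$. By (i) and H\"older's inequality, $\tilde g_j^*\le(\tilde h_j^*)^\alpha(\tilde G^*)^{1-\alpha}$. Using H\"older's inequality again, and then (iii), we obtain
$$
\bE M^r\le\Big(\bE\sum_j(\tilde h_j^*)^r\Big)^{\alpha}\Big(\bE(\tilde G^*)^r\Big)^{1-\alpha}\le p^r\,\bE_\eps G^r .
$$
\end{proof}

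\subsection{Proof of Theorem \ref{B}}

The second inequality of the theorem follows from $\sum_i|D_if_i|^2=\bE_\delta|\sum_i\delta_iD_if_i|^2$ and Jensen's inequality, since $2\le q\le p$.

For the first, approximation by simple functions lets us assume $X=\ell^q_R$. Write $f_i=(f_{ij})_{j\le R}$, and put
$$
F_j=(D_if_{ij})_{i\le n},\qquad u_j=(u_{ij})_{i\le n}=\tilde F_j,\qquad
K=\Big(\bE\Big(\sum_j|F_j|^q\Big)^{p/q}\Big)^{1/p}.
$$
It suffices to prove that
\begin{equation}\label{goal}
I:=\bE\sum_{i,j}g_j\,\Delta^{-1/2}D_if_{ij}\qquad\text{satisfies}\qquad|I|\le4\sqrt2\,pK
\end{equation}
whenever $g:\Om_n\to(0,\infty)^R$ and $\bE|g|_s^r\le1$. Indeed, \eqref{goal} extends to $g\ge0$ by continuity. Writing a general $g$ as $g_+-g_-$ then gives the constant $8\sqrt2\,p<12p$.

Let $v=\tilde g$. By (i), its values stay in a compact subset of $(0,\infty)^R$. Since $4\int_0^\infty t\sqrt k\,e^{-2t\sqrt k}dt=k^{-1/2}$ for $k\ge1$, expansion in monomials shows that
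\begin{equation}\label{dual}
I=-4\int_0^\infty t\,\bE_\eps\sum_{i,j}\partial_tu_{ij}\,D_iv_j\,dt .
\end{equation}
Both $\partial_tu_{ij}$ and $D_iv_j$ are odd in $\eps_i$. Apply \eqref{half}, and then the Cauchy--Schwarz inequality with the weights $\omega_j=|v|_s^{s-r}v_j^{2-s}$. This gives $|I|\le8\sqrt{AB}$, where
$$
A=\int_0^\infty t\,\bE_\eps\sum_j\frac{|\nabla_+v_j|^2}{\omega_j}\,dt,\qquad
B=\int_0^\infty t\,\bE_\eps\sum_j\omega_j|\partial_tu_j|^2\,dt .
$$

\emph{Estimate of $A$.} Since $v_j-v_j^{(i)}=2D_iv_j$, formula \eqref{chain} and Lemma \ref{conv} give
$$
L\Phi(v)\ge r(r-1)\sum_j\frac{|\nabla_+v_j|^2}{\omega_j}.
$$
Apply Lemma \ref{green} with $h=\Phi(v)$ and $\omega=1$, and let $T\to\infty$. We get $r(r-1)A\le\bE|g|_s^r\le1$. As $1/(r-1)=p-1$, it follows that $A\le p$.

\smallskip
\emph{Estimate of $B$.} By \eqref{chain}, $L|u_j|^2\ge2|\partial_tu_j|^2$. Also $\omega_j^*\le M^{s-r}(v_j^*)^{2-s}$, with $M$ as in Lemma \ref{doob}. Apply Lemma \ref{green} with $h=|u_j|^2$ and $\omega=\omega_j$. Then use H\"older's inequality in $j$ and in the expectation, noting that $\frac{2-s}s+\frac2q=\frac{2-r}r+\frac2p=1$:
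\begin{align*}
2\int_0^\infty\min(t,T)\,\bE_\eps\sum_j\omega_j|\partial_tu_j|^2\,dt
&\le\bE\Big[M^{s-r}\sum_j(v_j^*)^{2-s}|F_j(W_\tau)|^2\Big]\\
&\le\bE\Big[M^{2-r}\Big(\sum_j|F_j(W_\tau)|^q\Big)^{2/q}\Big]\\
&\le(\bE M^r)^{(2-r)/r}K^2\le p^{2-r}K^2 .
\end{align*}
The last step is Lemma \ref{doob}. Letting $T\to\infty$ gives $B\le pK^2/2$.

Thus $|I|\le8\sqrt{p\cdot pK^2/2}=4\sqrt2\,pK$, which is \eqref{goal}. \qed

\section{What these proofs leave open}

The integral in Section \ref{suff} diverges at $a=1-1/\max(p,q)$, so our argument, like that of \cite{IV}, says nothing about this endpoint. For $X=\bR$ and $p>2$ the endpoint estimate has been proved, in dual form and by longer arguments, in \cite{XZ} and \cite{JLZZ}.

It is conjectured in \cite{IV} that the inequality between the first and last expressions in Theorem \ref{B} holds, with some constant, for all $X$ of finite co-type and all $1<p<\infty$. We do not prove this. Section \ref{riesz} depends on the lattice structure of $L^q$ and on the order $r\le s\le2$ of the exponents.

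\end{document}
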